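# Learning Halfspaces Under Random Label Noise: The Sample Complexity of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A halfspace with margin $\gamma$ can be learned to error $\epsilon$ from $\tilde O(1/(\gamma^2\epsilon))$ examples whose labels are flipped at a constant rate. The known polynomial-time algorithms use about $1/(\gamma^2\epsilon^2)$ examples. We prove that this larger number is necessary. If learning with errors (LWE) is subexponentially hard, every polynomial-time learner needs $\tilde\Omega(1/(\gamma^2\epsilon^2))$ labels. Polynomial hardness of LWE gives $(\gamma\epsilon)^{-2+o(1)}$. The bounds hold for improper learners that receive unlabeled data for free and choose which labels to see. Earlier lower bounds were polynomially weaker and applied only to statistical queries and low-degree tests. More generally, for every finite label channel, we show that the number of labels needed in polynomial time is determined by the least variance of an unbiased estimator of the clean label. We also obtain the optimal mistake bound of efficient online learners, up to logarithmic factors.

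## 1 Introduction

Linear classifiers are among the most widely used predictors, and their training labels are often unreliable. The basic model for this is random classification noise (RCN), in which each label is flipped independently with probability $\eta<1/2$ [2]. In the more general Massart model, the flip probability may depend on the example but is at most $\eta$ [18]. For constant $\eta$, a halfspace with margin $\gamma$ can be learned to error $\eta+\epsilon$ from $\tilde O(1/(\gamma^2\epsilon))$ examples in either model [18]. Thus, when running time is ignored, noise costs almost nothing.

Bylander [7] gave a polynomial-time algorithm for margin halfspaces under RCN, and Blum et al. [5] removed the margin assumption. Diakonikolas et al. [11] obtained an efficient learner with $\tilde O(1/(\gamma^2\epsilon^2))$ examples. Diakonikolas and Zarifis [15] and Chandrasekaran et al. [8] reached the same bound under Massart noise. Online learning has a similar gap. The number of excess mistakes in $T$ rounds can be logarithmic in $T$ [4], whereas the efficient algorithm of [14] guarantees $\eta T+O(T^{3/4}/\gamma)$ mistakes.

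On the negative side, a lower bound of $\tilde\Omega(1/(\gamma^{1/2}\epsilon^2))$ is proved in [11] for statistical query algorithms and low-degree tests. A bound of roughly $\sqrt d/\epsilon^2$ in dimension $d$ is proved in [12]. Diakonikolas and Zarifis [15] summarize the known lower bounds as
$$\Omega\Big(\frac1{\gamma\epsilon^2}+\frac1{\gamma^2\epsilon}\Big),$$
and they ask for the optimal sample complexity of polynomial-time algorithms.

These lower bounds leave two gaps. The dependence on the margin does not match the algorithms: for $\gamma=\epsilon$, the lower bound is $\epsilon^{-3}$ and the upper bound is $\epsilon^{-4}$. Also, they cover only restricted families of algorithms. Reductions that cover all efficient algorithms are known for specially constructed classes [10] and for agnostic learning over sparse vectors [9]. LWE is known to rule out near-optimal error under Massart or agnostic noise [13, 22]. Under RCN, however, optimal error is attainable in polynomial time. Since LWE remains hard with any polynomial number of samples, a reduction for RCN has to stop working at the right sample size.

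In this paper, we give such a reduction. It hides a bit in each example and sends that bit through the noise channel in place of the true label. The hidden bit can be wrong, but at every point its conditional probability of being wrong is at most about $\epsilon$. Channel noise masks this discrepancy until about $1/\epsilon^2$ labels have been seen. The construction needs few dimensions, so nearly $1/\gamma^2$ independent copies fit into one halfspace of margin $\gamma$.

**Key Contributions:**

1. Under LWE, we prove that efficient learners need $\min\{d,\gamma^{-2}\}/\epsilon^2$ labels under RCN, up to lower-order factors. This matches [8, 11, 15] and answers the question of [15].
2. We determine the dependence on the noise for every finite label channel, including asymmetric and one-sided noise.
3. We show that efficient online learners must make about $\sqrt T/\gamma$ mistakes under constant noise, and that this is attained.

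## 2 Halfspace Classification

An *instance* consists of a distribution $P$ on the unit sphere of $\mathbb R^d$ and a unit vector $w^*$ with $|w^*\cdot x|\ge\gamma$ almost surely. The clean label of $x$ is $y=\mathbb I[w^*\cdot x>0]$. The error of a hypothesis $\hat f$ is $\mathrm{err}(\hat f)=\Pr_{x\sim P}[\hat f(x)\ne y]$. Throughout, $0<\epsilon\le1/2$ and
$$D=\min\{d,\gamma^{-2}\}.$$

A *channel* is a pair $Q_0\neq Q_1$ of known distributions on a finite set, with every symbol in the support of at least one of them. An example with clean label $y$ carries an independent noisy label $z\sim Q_y$.

A *learner with $m$ labels and time $t$* is a randomized algorithm that runs for at most $t\ge d$ steps. It may draw as many unlabeled examples from $P$ as its time allows. It adaptively selects at most $m$ of them and sees their noisy labels. Each drawn example has only one noisy label. On every instance, with probability at least $2/3$, the learner must output a circuit $\hat f$ with $\mathrm{err}(\hat f)\le\epsilon$. An ordinary PAC learner with $m$ labeled examples is a special case.

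### Unbiased Estimation of the Clean Label

A function $h$ is an *unbiased estimator* if $\mathbb E_{z\sim Q_y}h(z)=y$ for $y=0,1$. Such estimators are a standard way to correct label noise [19, 23]. Write $Q_p=(1-p)Q_0+pQ_1$. For $0<p<1$, define
$$I(p)=\sum_z\frac{(Q_1(z)-Q_0(z))^2}{Q_p(z)},\qquad v(\epsilon)=\max\Big\{\frac1{I(\epsilon)},\frac1{I(1-\epsilon)}\Big\}.$$
The next lemma is the Cramér–Rao bound for this mixture. All proofs are in the appendix.

**Lemma 1.** *The estimator*
$$h_p(z)=p+\frac{Q_1(z)-Q_0(z)}{I(p)\,Q_p(z)}$$
*is unbiased. Its variance under $Q_p$ is $1/I(p)$, which is the least possible for an unbiased estimator. Moreover, $1/I(p)\ge p(1-p)$.*

The main example is *flip noise*, where label $y$ is flipped with probability $\rho_y$ and $\beta=1-\rho_0-\rho_1>0$. The only unbiased estimator is then $(z-\rho_0)/\beta$. Its variance under $Q_y$ is $V_y=\rho_y(1-\rho_y)/\beta^2$. With $V=\max\{V_0,V_1\}$, the law of total variance gives
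$$\frac1{I(p)}=(1-p)V_0+pV_1+p(1-p),\qquad \frac{V+\epsilon}2\le v(\epsilon)\le V+\epsilon. \tag{1}$$
RCN is the case $\rho_0=\rho_1=\eta$.

### Learning with a Margin: Upper Bound

The algorithm that our lower bound will match is the Perceptron with corrected labels.

> **Algorithm 1: Perceptron with Unbiased Estimates (PUE)**
>
> Set $w_1=0$. For $i=1,\dots,T$:
>
> 1. Receive $x_i$ and predict $\hat y_i=\mathbb I[w_i\cdot x_i>0]$.
> 2. Receive $z_i$. Let $h=h_\epsilon$ if $\hat y_i=0$, and $h=h_{1-\epsilon}$ otherwise.
> 3. Set $w_{i+1}=w_i+(h(z_i)-\hat y_i)x_i$.

**Theorem 2 (Upper Bound).** *For every channel, run PUE on $T=\lceil64\,v(\epsilon)/(\gamma\epsilon)^2\rceil$ independent examples. A uniformly chosen iterate among $w_1,\dots,w_T$ has error at most $\epsilon$ with probability at least $2/3$. Under flip noise, on any sequence of $T$ unit vectors with margin $\gamma$,*
$$\mathbb E\sum_{i=1}^T\mathbb I[\hat y_i\ne y_i]\le\frac1{\gamma^2}+\frac{\sqrt{VT}}\gamma .$$

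This sample bound is known for constant RCN, up to logarithms [11]. The proof is Novikoff's argument [20] in expectation, as used for bandit feedback by Kakade et al. [17] and for noisy bandit feedback by Agarwal and Manwani [1]. We include it to track the dependence on the channel.

### Learning with Errors

For $n\ge2$, let $q$ be the least prime above $256n^4$, so that $q\le512n^4$. Let $\chi$ be a centered Gaussian of variance $n$, rounded to an integer and conditioned to lie in $[-n,n]$. An *LWE sample* with secret $s$ is
$$(a,\ s\cdot a+e\bmod q)\in\mathbb Z_q^{n+1},$$
where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$ is independent of $a$.

A distinguisher receives either independent LWE samples with a common secret $s\sim\chi^n$, or independent uniform elements of $\mathbb Z_q^{n+1}$. Its *advantage* is its acceptance probability in the first case minus that in the second. We use either of two standard assumptions.

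- **Polynomial LWE.** For every constant $C$ and all large $n$, no circuit of size $n^C$ has advantage at least $1/3$.
- **Subexponential LWE.** For some constant $c_0>0$ and all large $n$, no circuit of size $2^{n^{c_0}}$ has advantage at least $1/3$.

By [3, 21], polynomial LWE follows from the worst-case hardness, for quantum circuits, of approximating the length of a shortest lattice vector within $\tilde O(n^{4.5})$. Our truncation changes each draw by at most $2e^{-n/2}$ in total variation. The proofs below use only the range of $q$ and the support of $\chi$.

## 3 Hardness of Learning Using Noisy Labels

The reduction must supply labels for a target that depends on a secret it does not know. Giving wrong labels on a region of mass $\epsilon$ would, in general, be statistically visible after $1/\epsilon$ labels. To reach $1/\epsilon^2$, the wrong labels must be spread thinly among correct ones.

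### Proposed Approach

We encode a bit as an integer vector. Encodings of $1$ lie in equally spaced slabs orthogonal to a hidden direction. Encodings of $0$ avoid a second family of slabs, whose spacing is slightly different. Within the range of the encodings, the two families meet only at the origin. The target will be the central slab.

Distributions that are periodic in a hidden direction appear in [6, 16]. They are used to prove hardness for halfspaces in [13, 22], where [13] also varies the period. The feature of our construction that gives the sample bound is the pointwise inequality in Lemma 3(d).

Set
$$k=n+1,\qquad W=2n^2,\qquad \ell_0=8W,\qquad \ell_1=8W+1,\qquad N_c=q\ell_c\quad(c=0,1),$$
$$\theta=2\ell_1W,\qquad \alpha=\frac1{4W+1},\qquad S=\{\tau\in\mathbb Z_q:\mathrm{dist}(\tau,q\mathbb Z)>4W\}.$$
Note that $q>64W^2$.

Let $U_0,U_1$ be independent, with $U_c$ uniform on $\{0,\dots,N_c-1\}$. Let $\nu_1$ be the law of $U_0+U_1$. Let $\nu_0$ be the law of the difference of two independent draws from $\nu_1$. A draw $X\sim\nu_c$ has an independent summand that is uniform modulo $N_c$. Hence $\lfloor X/\ell_c\rfloor\bmod q$ is uniform on $\mathbb Z_q$.

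For $u\in\mathbb Z_q^k$, let $\mathrm{Lift}_c(u)$ be the random vector $\xi\in\mathbb Z^k$ with independent coordinates, where $\xi_i$ has law $\nu_c$ conditioned on $\lfloor\xi_i/\ell_c\rfloor\equiv u_i\pmod q$.

> **Algorithm 2: Two-Period Encoder (TPE)**
>
> **Input:** a bit $c$ and a source of samples in $\mathbb Z_q^k$.
>
> - If $c=0$, take a fresh sample $(a,b)$, draw $\tau$ uniformly from $S$, and return $\mathrm{Lift}_0(a,b-\tau)$.
> - If $c=1$, take fresh samples $u,u'$ and return $\mathrm{Lift}_1(u)-\mathrm{Lift}_1(u')$.

The output always lies in $\mathcal X=\{\xi\in\mathbb Z^k:\|\xi\|_\infty<2N_1\}$. For a secret $s\in\{-n,\dots,n\}^n$, write $\bar s=(s,-1)$ and
$$f_s(\xi)=\mathbb I\big[\,|\bar s\cdot\xi|\le\theta\,\big].$$
Let $\mu_c^s$ be the law of $\mathrm{TPE}(c)$ when the source produces LWE samples with secret $s$.

**Lemma 3.** *The following hold for every secret $s$.*

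- *(a) With a uniform source, $\mathrm{TPE}(0)$ and $\mathrm{TPE}(1)$ have the same law.*
- *(b) $\mu_0^s(f_s=1)=0$.*
- *(c) $\mu_1^s(f_s=1)\ge\alpha$.*
- *(d) $\mu_1^s(\xi)\le q^2\mu_0^s(\xi)$ whenever $f_s(\xi)=0$.*

A slab is a quadratic threshold function, so it becomes a halfspace in polynomially many dimensions.

**Lemma 4.** *There are integers $r$ and $\Lambda$ with $r^2\le\Lambda=O(n^{34}\log^2n)$, and a polynomial-time map $\Phi$ from $\mathcal X$ to the unit sphere of $\mathbb R^{r^2}$, with the following property. For every secret $s$ there is a unit vector $w_s$ such that*
$$(2f_s(\xi)-1)\;w_s\cdot\Phi(\xi)\ge\Lambda^{-1/2}\qquad\text{for all }\xi\in\mathcal X.$$

We use $B=\lfloor D/\Lambda\rfloor$ disjoint blocks of $r^2$ coordinates in $\mathbb R^d$. Let $\Phi_j(\xi)$ equal $\Phi(\xi)$ on block $j$ and zero elsewhere. Each block has its own secret. The distinguisher places its input in one random block and generates the other blocks itself.

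> **Algorithm 3: Distinguisher from a Learner (DFL)**
>
> **Input:** LWE or uniform samples, and a learner with $m$ labels and time $t$.
>
> **Initialize:** Set $\kappa=80\epsilon/\alpha$ and $R=\lceil800/\alpha^2\rceil$. Draw $J$ uniformly from $\{1,\dots,B\}$. Source $J$ is the input. For $j\ne J$, draw $s_j\sim\chi^n$ and let source $j$ produce LWE samples with secret $s_j$.
>
> 1. Run the learner for at most $t$ steps. When it draws an example, choose $j$ uniformly, draw $c\sim\mathrm{Bernoulli}(\kappa)$, and compute $\xi=\mathrm{TPE}(c)$ from source $j$. Give it $\Phi_j(\xi)$.
> 2. When it requests this example's label, draw the answer from $Q_{f_{s_j}(\xi)}$ if $j\ne J$, and from $Q_c$ if $j=J$. If the request would bring the number of labels in block $J$ above $20m/B$, reject instead.
> 3. Reject if the learner does not output a circuit $\hat f$.
> 4. For $c=0,1$, compute $R$ fresh vectors $\xi=\mathrm{TPE}(c)$ from source $J$. Let $\hat\pi_c$ be the fraction with $\hat f(\Phi_J(\xi))=1$.
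> 5. Accept if and only if $\hat\pi_1-\hat\pi_0\ge\alpha/4$.

### Label Complexity Analysis of DFL

Suppose the input consists of LWE samples. Inside the central slab, the bit $c$ is always $1$, by Lemma 3(b). Outside it, the conditional probability that $c=1$ is at most $\mathrm{poly}(n)\,\epsilon$ at every point, by Lemma 3(d). The next lemma bounds what a label can reveal about this discrepancy.

**Lemma 5.** *If $\epsilon\le\bar p\le1/2$ and $0\le p\le\bar p$, then $\mathrm{KL}(Q_0\|Q_p)\le2\bar p^{\,2}I(\epsilon)$.*

Thus the same quantity $I$ controls both the variance of PUE and the accuracy of the simulation. We can now state the main result, which is an unconditional reduction.

**Theorem 6 (Lower Bound).** *There is an absolute constant $n_0$ such that the following holds for every channel and every $n\ge n_0$. Suppose that $D\ge n^{60}$, that $\epsilon\le n^{-60}$, and that there is a learner with time $t$ and*
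$$m\le\frac{D\,v(\epsilon)}{n^{60}\,\epsilon^2}$$
*labels. Then a circuit of size $(tn)^{O(1)}$ has advantage at least $1/3$ against LWE in dimension $n$. The exponent in the circuit size is an absolute constant.*

In the following corollaries, $t$ is sufficiently large. Under subexponential LWE, let $\lambda=(\log t)^C$ for a sufficiently large constant $C$. Under polynomial LWE, let $\lambda=t^\delta$ for any fixed $\delta>0$.

**Corollary 6.1 (General Channel Case).** *If $D\ge\lambda$ and $\epsilon\le1/\lambda$, every learner with time $t$ needs*
$$m>\frac{D\,v(\epsilon)}{\lambda\,\epsilon^2}.$$

For $d\ge\gamma^{-2}$, this matches Theorem 2 within a factor $O(\lambda)$, uniformly over channels. For halfspaces in $\mathbb R^d$ with no margin assumption, taking $\gamma=d^{-1/2}$ gives the lower bound $d\,v(\epsilon)/(\lambda\epsilon^2)$.

**Corollary 6.2 (RCN and Massart Case).** *Let $0<\eta<1/2$, $D\ge\lambda$ and $\epsilon\le(1-2\eta)/\lambda$. Suppose an algorithm with time $t$ achieves $\Pr[\hat f(x)\ne z]\le\eta+\epsilon$ with probability at least $2/3$ on every instance with RCN of rate $\eta$. Then it needs more than $\eta(1-\eta)D/(\lambda\epsilon^2)$ labels. The same bound holds for Massart noise of rate at most $\eta$.*

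For example, fix $\eta$, let $\gamma$ and $\epsilon$ be polynomially related, and take $d=\lceil\gamma^{-2}\rceil$. A polynomial-time learner then needs $\tilde\Omega(1/(\gamma^2\epsilon^2))$ labels under subexponential LWE, and $(\gamma\epsilon)^{-2+o(1)}$ labels under polynomial LWE.

Say that a symbol *reveals* label $y$ if it has positive probability under $Q_y$ and zero probability under $Q_{1-y}$.

**Corollary 6.3 (Fixed Channel Case).** *Fix a channel, and let $d\ge\gamma^{-2}\ge\lambda$ and $\epsilon\le1/\lambda$. Up to a factor $O(\lambda)$, the number of labels needed in polynomial time is $1/(\gamma^2\epsilon)$ if both labels have a revealing symbol, and $1/(\gamma^2\epsilon^2)$ otherwise.*

So erasing labels preserves the fast rate, while flipping even one of the two classes destroys it.

**Corollary 6.4 (Online Case).** *Consider flip noise with $d\ge\gamma^{-2}\ge\lambda$. Suppose an online algorithm runs for $T$ rounds in total time $t$. Suppose also that, on every sequence of unit vectors with margin $\gamma$, it makes at most $M$ expected mistakes against the clean labels. Then*
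$$M\ge\frac1{5\lambda}\min\Big\{T,\ \frac{\sqrt{VT}}\gamma\Big\}.$$

Hence the term $\sqrt{VT}/\gamma$ in Theorem 2 is necessary, up to the factor $O(\lambda)$. In particular, the logarithmic dependence on $T$ in [4] cannot be attained efficiently for margin halfspaces.

## 4 Conclusion and Future Work

Assuming LWE, we determined the number of labels needed to learn margin halfspaces in polynomial time through any finite label channel. Up to lower-order factors it is $v(\epsilon)/(\gamma\epsilon)^2$, and the Perceptron with a minimum-variance unbiased estimator attains it. Improper hypotheses, unlabeled data and adaptive label selection do not reduce it.

We have not optimized the power of the logarithm in the lower bound. Our hard distribution also depends on the secret. It would be interesting to prove a matching bound for a fixed, known distribution, such as the Gaussian setting of [12].

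# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $\Delta=Q_1-Q_0$, so that $\sum_z\Delta(z)=0$. The definition of $h_p$ gives
$$\sum_zQ_p(z)h_p(z)=p,\qquad \sum_z\Delta(z)h_p(z)=1.$$
Since $Q_0=Q_p-p\Delta$ and $Q_1=Q_p+(1-p)\Delta$, the estimator is unbiased. Its variance under $Q_p$ is $I(p)/I(p)^2=1/I(p)$.

For any unbiased $h$, the Cauchy–Schwarz inequality gives
$$1=\Big(\sum_z\Delta(z)(h(z)-p)\Big)^2\le I(p)\,\mathrm{Var}_{Q_p}(h).$$

Finally, draw $y\sim\mathrm{Bernoulli}(p)$ and $z\sim Q_y$. Then $\mathrm{Var}(h_p(z))\ge\mathrm{Var}(\mathbb E[h_p(z)\mid y])=p(1-p)$. ∎

### A.2 Proof of Theorem 2

Condition on the past and on $x_i$, which fixes $y_i$ and $\hat y_i$. Suppose that
$$\mathbb E\,(h(z_i)-\hat y_i)^2\le A_1\mathbb I[\hat y_i\ne y_i]+A_2. \tag{2}$$
The conditional mean of the update is $(y_i-\hat y_i)x_i$. Its inner product with $w^*$ is at least $\gamma\,\mathbb I[\hat y_i\neq y_i]$, and its inner product with $w_i$ is nonpositive.

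Let $M$ be the expected number of mistakes. Summing over the rounds gives
$$\gamma M\le\mathbb E[w^*\cdot w_{T+1}]\le\sqrt{\mathbb E\|w_{T+1}\|^2}\le\sqrt{A_1M+A_2T}.$$
Solving this quadratic inequality,
$$M\le\frac{A_1}{\gamma^2}+\frac{\sqrt{A_2T}}\gamma. \tag{3}$$

Under flip noise, the left side of (2) equals $V_{y_i}+\mathbb I[\hat y_i\ne y_i]$. Taking $A_1=1$ and $A_2=V$ proves the mistake bound.

For a general channel, write $v=v(\epsilon)$. Lemma 1 gives $v\ge\epsilon(1-\epsilon)\ge\epsilon^2$. For either prediction $\hat y$ and the corresponding estimator $h$, it also gives
$$(1-\epsilon)\,\mathbb E_{Q_{\hat y}}(h-\hat y)^2+\epsilon\,\mathbb E_{Q_{1-\hat y}}(h-\hat y)^2\le\epsilon^2+v\le2v.$$
Thus (2) holds with $A_1=2v/\epsilon$ and $A_2=4v$. For the stated $T$, inequality (3) yields
$$M/T\le\epsilon/32+\epsilon/4<\epsilon/3.$$
On independent examples, $M/T$ is the expected error of a uniformly chosen iterate. Markov's inequality completes the proof. ∎

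### A.3 Proof of Lemma 3

Floors of vectors are taken coordinatewise, and $\nu_c^k$ denotes the product law. Under $\nu_c^k$, the vector $\lfloor\xi/\ell_c\rfloor\bmod q$ is uniform. Hence, for any random $u\in\mathbb Z_q^k$,
$$\Pr[\mathrm{Lift}_c(u)=\xi]=\nu_c^k(\xi)\;q^k\,\Pr\big[u\equiv\lfloor\xi/\ell_c\rfloor \pmod q\big]. \tag{4}$$
We also use $\|\bar s\|_1\le n^2+1\le W-n$.

**(a)** If $u$ is uniform, (4) shows that $\mathrm{Lift}_c(u)$ has law $\nu_c^k$. Subtracting an independent $\tau$ from the last coordinate preserves uniformity, so $\mathrm{TPE}(0)$ has law $\nu_0^k$. The output $\mathrm{TPE}(1)$ is the difference of two independent draws from $\nu_1^k$, so it also has law $\nu_0^k$.

**(c)** Let $u$ be an LWE sample with error $e$, and let $\xi=\mathrm{Lift}_1(u)$. Since $\bar s\cdot u\equiv-e\pmod q$, there is an integer $g$ with $\bar s\cdot\lfloor\xi/\ell_1\rfloor=gq-e$. Therefore
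$$|\bar s\cdot\xi-gN_1|\le\ell_1(|e|+\|\bar s\|_1)\le\ell_1W.$$
Since $|\bar s\cdot\xi|\le2N_1(W-n)$, we get $|g|\le2(W-n)+W/q\le2W$.

The two lifts in $\mathrm{TPE}(1)$ give independent, identically distributed integers $g$, each taking at most $4W+1$ values. They coincide with probability at least $1/(4W+1)=\alpha$. When they coincide, the output satisfies $|\bar s\cdot\xi|\le2\ell_1W=\theta$. This proves (c).

The same calculation shows that every $\xi$ in the support of $\mu_1^s$ satisfies
$$|\bar s\cdot\xi-gN_1|\le\theta\quad\text{for some integer }g\text{ with }|g|\le4W. \tag{5}$$

**(b)** Put $\varphi(\xi)=\bar s\cdot\lfloor\xi/\ell_0\rfloor$. The shifted sample $(a,b-\tau)$ equals a given $u\in\mathbb Z_q^k$ with probability $q^{-n}\Pr[\tau-e\equiv\bar s\cdot u]$. By (4),
$$\mu_0^s(\xi)=\nu_0^k(\xi)\,\frac q{|S|}\,\Pr_{e\sim\chi}\big[\mathrm{dist}(\varphi(\xi)+e,\,q\mathbb Z)>4W\big]. \tag{6}$$

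We have $|\varphi(\xi)-\bar s\cdot\xi/\ell_0|\le W-n$ and $\theta/\ell_0\le3W$. Also, $N_1/\ell_0=q+q/(8W)$. So whenever $|\bar s\cdot\xi-gN_1|\le\theta$ and $|e|\le n$,
$$\Big|\varphi(\xi)+e-gq-\frac{gq}{8W}\Big|\le4W. \tag{7}$$
If $f_s(\xi)=1$, then (7) applies with $g=0$, and the probability in (6) is zero. This proves (b).

**(d)** We may assume $\mu_1^s(\xi)>0$. Since $f_s(\xi)=0$, (5) holds with $1\le|g|\le4W$. Hence
$$8W<\frac q{8W}\le\frac{|g|q}{8W}\le\frac q2 .$$
By (7), $\varphi(\xi)+e$ is at distance more than $4W$ from $q\mathbb Z$ for every possible $e$. The probability in (6) is therefore one, and $\mu_0^s(\xi)\ge\nu_0^k(\xi)$.

An LWE sample takes any given value with probability at most $q^{-n}$. By (4), each lift in $\mathrm{TPE}(1)$ has probability mass function at most $q\,\nu_1^k$. Their difference thus satisfies
$$\mu_1^s(\xi)\le q^2\nu_0^k(\xi)\le q^2\mu_0^s(\xi).\qquad∎$$

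### A.4 Proof of Lemma 4

Let $L=\lceil\log_2(4N_1)\rceil$, so that $4N_1\le2^L<8N_1$. Write $\xi_i+2N_1$ in binary, and encode its $L$ bits by signs $\sigma_{il}\in\{\pm1\}$. Then
$$2\xi_i=\sum_{l=0}^{L-1}2^l\sigma_{il}+(2^L-1-4N_1).$$
The absolute values of the coefficients on the right, including the constant, sum to at most $12N_1$.

Let $r=1+kL$. Let $\sigma\in\{\pm1\}^r$ consist of a leading $1$ followed by all these signs. There is a vector $\omega$, depending only on $s$, with
$$2\,\bar s\cdot\xi=\omega\cdot\sigma,\qquad \|\omega\|_2\le\|\omega\|_1\le12WN_1 .$$
With $\mathbf e_1$ the first basis vector, define
$$\Phi(\xi)=\frac{\sigma\otimes\sigma}r,\qquad G=(4\theta^2+2)\,\mathbf e_1\otimes\mathbf e_1-\omega\otimes\omega .$$
Then $\|\Phi(\xi)\|_2=1$ and
$$r\,G\cdot\Phi(\xi)=4\theta^2+2-4(\bar s\cdot\xi)^2 .$$
Both $\theta$ and $\bar s\cdot\xi$ are integers. The right side is therefore at least $2$ if $f_s(\xi)=1$, and at most $-2$ otherwise. Moreover,
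$$\|G\|_2\le4\theta^2+2+144W^2N_1^2\le145W^2N_1^2.$$
So we may take $w_s=G/\|G\|_2$ and $\Lambda=(73\,rW^2N_1^2)^2$. The bound on $\Lambda$ follows from $W=O(n^2)$, $N_1=O(n^6)$ and $r=O(n\log n)$. ∎

### A.5 Proof of Lemma 5

The case $p=0$ is trivial. For $p>0$, the inequality $\ln a\le a-1$ gives
$$\mathrm{KL}(Q_0\|Q_p)\le\sum_z\frac{(Q_0(z)-Q_p(z))^2}{Q_p(z)}=p^2I(p).$$
For each $z$, the ratio
$$\frac p{Q_p(z)}=\frac1{(1/p-1)Q_0(z)+Q_1(z)}$$
is nondecreasing in $p$. Hence $p^2I(p)\le\bar p^{\,2}I(\bar p)$. Since $\epsilon\le\bar p\le1/2$, we have $Q_{\bar p}\ge Q_\epsilon/2$ pointwise, and so $I(\bar p)\le2I(\epsilon)$. ∎

### A.6 Proof of Theorem 6

Negating $w^*$ and complementing the learner's output turns a learner for $(Q_0,Q_1)$ into one for $(Q_1,Q_0)$. This exchanges $I(\epsilon)$ and $I(1-\epsilon)$. We may therefore assume that $v(\epsilon)=1/I(\epsilon)$.

Set $\bar p=2\kappa q^2=O(n^{10})\,\epsilon$. For sufficiently large $n$, the hypotheses and Lemma 4 give
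$$\epsilon\le\kappa\le\bar p\le n^{11}\epsilon\le\frac12,\qquad B\ge\frac D{2n^{35}}\ge1. \tag{8}$$

We compare three experiments.

- $\mathsf H_0$ is DFL on LWE input with secret $s_J\sim\chi^n$, except that labels in block $J$ are drawn from $Q_{f_{s_J}(\xi)}$.
- $\mathsf H_1$ is DFL on LWE input with secret $s_J\sim\chi^n$.
- $\mathsf H_2$ is DFL on uniform input.

In each experiment, condition on the secrets, on $J$ and on $\hat f$, and let $\pi_c$ be the mean of $\hat\pi_c$. The test vectors are fresh, so $\hat\pi_1-\hat\pi_0$ has conditional variance at most $1/(2R)$. By Chebyshev's inequality,
$$\Pr\Big[\,\big|(\hat\pi_1-\hat\pi_0)-(\pi_1-\pi_0)\big|\ge\frac\alpha4\Big]\le\frac8{R\alpha^2}\le\frac1{100}. \tag{9}$$

**Step 1: $\mathsf H_0$ accepts with probability at least $0.55$.**

Fix the secrets. Let $w^*=B^{-1/2}(w_{s_1},\dots,w_{s_B})$, padded with zeros. The blocks fit because $Br^2\le B\Lambda\le d$. By Lemma 4, $w^*$ is a unit vector that gives $\Phi_j(\xi)$ the label $f_{s_j}(\xi)$, with margin at least $(B\Lambda)^{-1/2}\ge\gamma$. The learner in $\mathsf H_0$ therefore sees a valid instance with the correct channel.

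Consider its run without the cutoff in line 2 of DFL. All blocks are generated in the same way, so $J$ is independent of the secrets and of this run. The error of $\hat f$ is the average over $j$ of
$$\mathrm{err}_j=(1-\kappa)\Pr_{\xi\sim\mu_0^{s_j}}\big[\hat f(\Phi_j(\xi))=1\big]+\kappa\Pr_{\xi\sim\mu_1^{s_j}}\big[\hat f(\Phi_j(\xi))\ne f_{s_j}(\xi)\big],$$
where the first term uses Lemma 3(b).

With probability at least $2/3$, this average is at most $\epsilon$. Given such a run, Markov's inequality over $J$ shows that $\mathrm{err}_J>20\epsilon$ has probability at most $1/20$. Likewise, block $J$ receives more than $20m/B$ label requests with probability at most $1/20$.

Suppose that neither of these events occurs. The cutoff then has no effect. Since $1-\kappa\ge\kappa$, each of the two probabilities in $\mathrm{err}_J$ is at most $20\epsilon/\kappa=\alpha/4$. Thus $\pi_0\le\alpha/4$, and Lemma 3(c) gives $\pi_1\ge3\alpha/4$. By (9),
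$$\Pr[\mathsf H_0\text{ accepts}]\ge\frac23-\frac1{20}-\frac1{20}-\frac1{100}>0.55 .$$

**Step 2: the acceptance probabilities of $\mathsf H_0$ and $\mathsf H_1$ differ by at most $0.1$.**

Generate in advance the triples $(j_i,c_i,\xi_i)$, $i\le t$, for all examples that the learner might draw. Let $\mathcal E$ consist of the secrets, $J$, the learner's coins, all pairs $(j_i,\xi_i)$, and the two sets of test vectors. It does not include the bits $c_i$. The law of $\mathcal E$ is the same in both experiments.

Given $\mathcal E$, the bits $c_i$ are independent. For an example in block $J$, the conditional probability that $c_i=1$ is
$$p_i=\frac{\kappa\,\mu_1^{s_J}(\xi_i)}{(1-\kappa)\,\mu_0^{s_J}(\xi_i)+\kappa\,\mu_1^{s_J}(\xi_i)} .$$
Thus, given $\mathcal E$, the noisy labels are independent in both experiments. Their laws compare as follows.

- Outside block $J$, the laws are identical.
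- In block $J$, if $f_{s_J}(\xi_i)=1$, then $p_i=1$ by Lemma 3(b). Both laws are $Q_1$.
- In block $J$, if $f_{s_J}(\xi_i)=0$, the law is $Q_0$ in $\mathsf H_0$ and $Q_{p_i}$ in $\mathsf H_1$. By Lemma 3(d), $p_i\le\kappa q^2/(1-\kappa)\le\bar p$.

Each request is determined by $\mathcal E$ and the previous answers, and it concerns a label not yet seen. At most $20m/B$ requests in block $J$ are answered. By the chain rule, Lemma 5 and (8), the divergence from the answer sequence of $\mathsf H_0$ to that of $\mathsf H_1$, given $\mathcal E$, is at most
$$\frac{20m}B\cdot2\bar p^{\,2}I(\epsilon)\le80\,n^{57}\,\frac{m\,\epsilon^2I(\epsilon)}D\le\frac{80}{n^3}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. In both experiments, the decision is the same function of $\mathcal E$ and the answers. This proves the claim.

**Step 3: $\mathsf H_2$ accepts with probability at most $0.01$.**

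By Lemma 3(a), $\pi_0=\pi_1$ for every hypothesis $\hat f$. The claim follows from (9).

**Step 4: the circuit.**

By Steps 1–3, DFL has advantage at least $0.55-0.1-0.01>1/3$. It reads at most $2t+3R$ input samples.

All its random choices can be drawn in advance, independently of the input. For each coordinate of each lift, draw one value for each of the $q$ possible residues. For each label, draw one symbol from $Q_0$ and one from $Q_1$, keeping only the at most $t$ bits that the learner can read. The remaining choices do not depend on the input.

By averaging, some fixed value of these choices retains the advantage. With that value hardwired, DFL is a circuit of size polynomial in $t$, $n$ and $d$. Since $d\le t$, the theorem follows. ∎

### A.7 Proofs of the Corollaries

**Corollary 6.1.** Under subexponential LWE, take $n=\lceil(\log t)^{2/c_0}\rceil$ and any $C>120/c_0$. For large $t$, we have $n^{60}\le\lambda$ and $(tn)^{O(1)}\le2^{n^{c_0}}$.

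Under polynomial LWE, take $n=\lfloor t^{\delta/60}\rfloor$. Then $n^{60}\le\lambda$, and $(tn)^{O(1)}$ is bounded by a fixed polynomial in $n$.

In either case, a learner with $m\le Dv(\epsilon)/(\lambda\epsilon^2)$ satisfies the hypotheses of Theorem 6. This contradicts the assumption. ∎

**Corollary 6.2.** Let $\beta=1-2\eta$. Under RCN,
$$\Pr[\hat f(x)\ne z]=\eta+\beta\,\mathrm{err}(\hat f).$$
The algorithm is therefore a learner with accuracy $\epsilon/\beta\le1/\lambda$. By (1), $v(\epsilon/\beta)\ge\eta(1-\eta)/\beta^2$. Substituting into Corollary 6.1 gives the bound. RCN is a special case of Massart noise. ∎

**Corollary 6.3.** If $z$ reveals label $1$, then $I(\epsilon)\ge Q_1(z)/\epsilon$. Symmetrically, a symbol revealing label $0$ gives $I(1-\epsilon)=\Omega(1/\epsilon)$. If both symbols exist, then $v(\epsilon)=O(\epsilon)$, while Lemma 1 gives $v(\epsilon)\ge\epsilon/2$.

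Otherwise, suppose by symmetry that no symbol reveals label $1$. Then $Q_0$ has full support, and
$$I(\epsilon)\le2\sum_z\frac{(Q_1(z)-Q_0(z))^2}{Q_0(z)}=O(1).$$
Also, $I(p)\ge\|Q_1-Q_0\|_1^2>0$ for every $p$, by Cauchy–Schwarz. Hence $v(\epsilon)=\Theta(1)$. In both cases, Theorem 2 and Corollary 6.1 give the result. ∎

**Corollary 6.4.** We may assume $M>0$. Run the online algorithm on independent examples, and stop just before a uniformly chosen round. Fix its coins for that round and output its prediction rule as a circuit. The expected error is at most $M/T$.

By Markov's inequality, this is a learner with accuracy $\epsilon=3M/T$, at most $T$ labels and time $t^{O(1)}$. The polynomial increase in time is absorbed by enlarging $C$, or by applying Corollary 6.1 with a smaller $\delta$.

If $\epsilon>1/\lambda$, then $M>T/(3\lambda)$. Otherwise, Corollary 6.1 and (1) give $T>V/(2\lambda\gamma^2\epsilon^2)$, and hence
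$$M=\frac{\epsilon T}3\ge\frac{\sqrt{VT}}{3\sqrt{2\lambda}\,\gamma}\ge\frac{\sqrt{VT}}{5\lambda\gamma}.\qquad∎$$
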